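# The Price of Greedy Multisplitting: *Worst-Case Approximation Bounds for Average Class Entropy*

Claude

*Autonomous unpublished manuscript*

**Abstract.** A numerical attribute is usually discretized greedily, by repeatedly adding the cut point that reduces the Average Class Entropy most. We study how far the result can be from an optimal multisplit. No assumption is made about how the data arose, and our upper bounds do not depend on the number of classes.

On a sample of $n$ examples, the greedy partition into $K\ge k\ln n$ intervals has an Average Class Entropy at most $1+O(k^2\ln n/K)$ times that of the optimal partition into $k$ intervals. For $k\ge10$ and $n$ polynomially large in $K$, the excess term is tight up to a constant factor, already with two classes. The additional intervals are indispensable: for $K=k=5$ the worst-case ratio is $n^{2/3}$ up to logarithmic factors. The evaluation function also matters. With the Gini Index, greedy search can need $\Omega(\sqrt n)$ intervals to come within a constant factor of the best four.

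The analysis rests on stable versions of the theorem that optimal cut points lie on segment borders. One of them bounds the loss caused by merging neighboring bins whose class distributions are only approximately equal. For Average Class Entropy this gives a quantitative answer to a question of Elomaa and Rousu.

**Keywords:** numerical attributes, greedy discretization, approximation ratio, entropy, segment borders

## 1. Introduction

There are two standard ways to divide a numerical value range into class-coherent intervals. Dynamic programming finds an optimal partition of a given arity (Fulton et al., 1995; Elomaa and Rousu, 1999, 2004). Greedy search adds one cut point at a time and never reconsiders it (Catlett, 1991; Fayyad and Irani, 1993). The same greedy step selects thresholds in decision tree learning (Quinlan, 1993). It is known as binary segmentation in statistics (Scott and Knott, 1974), and its entropy version is used to segment DNA sequences (Bernaola-Galván et al., 1996).

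The case for optimal multisplitting is that the greedy method comes without a guarantee. Yet Elomaa and Rousu (1999, 2004) report that its scores tend to be near the optimum. This paper asks what greedy search does guarantee.

Earlier analyses address other quantities. Kearns and Mansour (1999) bound the error of greedy trees under a weak learning assumption. Klusowski and Tian (2024) bound their training loss up to an additive term, which gives no ratio when the optimum is small. Fryzlewicz (2014) and Xu et al. (2026) prove statistical guarantees under conditions on the data source, and Hocking (2024) studies the running time. Approximation ratios are known for algorithms designed for that purpose (Guha et al., 2006; Terzi and Tsaparas, 2006; Tatti, 2019). We know of no earlier bound on the ratio of greedy entropy splitting itself.

Let $\rho(n,k,K)$ be the worst-case ratio between the Average Class Entropy of the greedy partition into $K$ intervals and that of the optimal partition into at most $k$ intervals, over samples of at most $n$ examples. Our main result is that, for absolute constants $c,C>0$,

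$$c\,\frac{k^2}{K}\max\{\ln n,\ n^{ck/K}\}\ \le\ \rho(n,k,K)-1\ \le\ C\,\frac{k^2\ln n}{K}\,n^{Ck/K}.$$

The upper bound holds whenever $2\le k\le K$. The lower bound holds for $10\le k\le K$ and $n\ge K^{62}$. Under the latter conditions, and for $K\ge k\ln n$, the two bounds meet:

$$\rho(n,k,K)=1+\Theta\!\left(\frac{k^2\ln n}{K}\right).$$

Thus, for $0<\varepsilon\le1$, the unmodified heuristic reaches the ratio $1+\varepsilon$ with $O(k^2\ln n/\varepsilon)$ intervals. For $k\ge10$ and large $n$ it needs that many.

Our starting point is the theorem of Elomaa and Rousu (2004), extending Fayyad and Irani (1992), that an optimal partition need not cut a run of bins with identical class distributions. They asked how much the distributions may be allowed to differ. We measure the difference by the largest gain of a single cut inside the run, and we bound the resulting loss. This is also the quantity that greedy search drives down.

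Section 2 fixes the notation. Section 3 treats approximate segments, and Section 4 derives the guarantees for greedy search. Section 5 gives the lower bounds, including the one for the Gini Index. Section 6 lists the questions that remain.

## 2. Partitions, gains, and greedy search

The sample is sorted by a numerical attribute. Examples with the same value form a *bin*, and the *cut points* are the borders between bins. An *interval* is a union of consecutive bins. Throughout, $n\ge3$ is an upper bound on the number of examples, $L=\ln n$, and $k\ge2$.

Let $X$ be a set of examples with class counts $x_c$ and class distribution $p_X$. Its *cost* is its size times its class entropy:

$$F(X)=\sum_c x_c\ln\frac{|X|}{x_c}=|X|\ln|X|-\sum_c x_c\ln x_c .$$

We use the same formula for real counts. The cost $F(P)$ of a partition $P$ is the total cost of its intervals. Dividing it by the sample size gives the Average Class Entropy, so ratios of the two quantities coincide. We write $\mathrm{OPT}_k$ for the least cost of a partition into at most $k$ intervals.

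The second formula for $F$ shows that adding an example $e$ satisfies

$$0\le F(X\cup\{e\})-F(X)\le\ln(|X|+1)+1. \tag{1}$$

In particular, a set of positive cost has cost at least $2\ln2>1$.

### *2.1. Greedy multisplitting*

The *gain* of separating disjoint sets $X$ and $Y$ is

$$\Delta(X,Y)=F(X\cup Y)-F(X)-F(Y).$$

The gain of a cut point is the gain of separating the two parts of the interval that contains it. Table 1 gives the best-first algorithm. Ties may be broken arbitrarily.

*Table 1.* Greedy multisplitting into $K$ intervals.

```
(1)  P_1 ← the partition with one interval
(2)  for j ← 1 to K − 1
(3)      P_(j+1) ← P_j together with an unused cut point of largest gain
```

We write $F_j=F(P_j)$ and $g_j=F_j-F_{j+1}$. If the cut points run out, the algorithm keeps the finest partition. All our upper bounds are then trivial, so we disregard this case. The number $\rho(n,k,K)$ is the least $\rho$ such that $F_K\le\rho\,\mathrm{OPT}_k$ always holds.

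### *2.2. Divergences*

The *loss* of a distribution $q$ on $X$ is $\sum_c x_c\ln(1/q_c)$. It equals $F(X)+D(X\|q)$, where

$$D(X\|q)=|X|\,\mathrm{KL}(p_X\|q)\ge0$$

and KL is the Kullback–Leibler divergence. Thus $F(X)$ is the least loss of any distribution on $X$. Since losses add,

$$D(X\|q)+D(Y\|q)=\Delta(X,Y)+D(X\cup Y\|q). \tag{2}$$

We abbreviate $D(X\|p_S)$ to $D(X\|S)$. For $S=X\cup Y$, Eq. (2) gives $\Delta(X,Y)=D(X\|S)+D(Y\|S)$. Hence refining a partition never increases its cost.

The Hellinger distance is $h(p,q)=\|\sqrt p-\sqrt q\|_2$, and $h(X,Y)$ stands for $h(p_X,p_Y)$. We use the standard inequalities (cf. Birgé and Massart, 1998)

$$h^2(p,q)\le \mathrm{KL}(p\|q),\qquad \mathrm{KL}(p\|q)\le(2+\ln\lambda)\,h^2(p,q)\quad\text{if }p\le\lambda q . \tag{3}$$

The second is obtained by applying $x\ln x-x+1\le(2+\max\{0,\ln x\})(\sqrt x-1)^2$ to each ratio $x=p_c/q_c$. We also need

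$$\frac{|X||Y|}{|X\cup Y|}\,h^2(X,Y)\le\Delta(X,Y),\qquad |X\cup Y|\,h^2(Y,X\cup Y)\le|X|\,h^2(X,Y). \tag{4}$$

The first of these follows from (2), (3), the triangle inequality, and the Cauchy–Schwarz inequality. The second is the convexity of $h^2$ in one argument.

## 3. Near-optimal partitions exist on the borders of approximate segments

*Definition 1.* An interval is a *$\gamma$-segment* if no cut point inside it has gain greater than $\gamma$.

A $0$-segment is a run of bins with identical class distributions. The greedy partition $P_j$ consists of $g_j$-segments.

### *3.1. What a segment can hide*

Several cuts together can gain much more than any one of them. The first theorem bounds this effect. Inequalities in which the best gain dominates a squared excess loss appear in Klusowski and Tian (2024). Here the bound must scale with the cost itself. The Hellinger distance provides this, much as in other loss-proportional bounds (Foster and Krishnamurthy, 2021).

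**Theorem 1.** *Let disjoint $\gamma$-segments of total cost $\Phi$ be cut, at no more than $k$ cut points altogether, into pieces of total cost $\Phi_0$. Then*

$$\sqrt\Phi\le\sqrt{\Phi_0}+12k\sqrt{\gamma L}.$$

**Proof:** Consider one segment $S$, with class counts $s_c>0$ and distribution $p$. For $X\subseteq S$ put $e_c=|X|p_c$ and

$$N(X)=\sum_c|x_c-e_c|\ln(1/p_c).$$

We have $D(X\|S)=\sum_c\bigl(x_c\ln(x_c/e_c)-x_c+e_c\bigr)$. If $x_c\le e_c$, the term of class $c$ is at most $e_c-x_c$. Otherwise it equals $\int_{e_c}^{x_c}\ln(t/e_c)\,dt$, which is at most $(x_c-e_c)\ln(1/p_c)$. In both cases it is at most $|x_c-e_c|\,\omega_c$, where $\omega_c=\max\{1,\ln(1/p_c)\}$.

Fix a most frequent class of $S$. It has the smallest weight $\omega_c$. Since the differences $x_c-e_c$ sum to zero, its deviation $|x_c-e_c|$ is at most the sum of the others. Every other class has $p_c\le1/2$, and so $\omega_c\le\ln(1/p_c)/\ln2$. Therefore

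$$D(X\|S)\le\frac{2}{\ln 2}N(X)\le3N(X).$$

Now let $X$ be a prefix of $S$ that ends at a cut point. By (2) and (3),

$$\sum_c(\sqrt{x_c}-\sqrt{e_c})^2\le D(X\|S)\le\gamma .$$

Also $\sqrt{x_c}+\sqrt{e_c}\le2\sqrt{s_c}$ and $\ln(1/p_c)\le L$. The Cauchy–Schwarz inequality gives

$$N(X)\le2\sqrt\gamma\,\Bigl(\sum_c s_c\ln^2(1/p_c)\Bigr)^{1/2}\le2\sqrt{\gamma LF(S)}.$$

Suppose that $S$ is cut at $r$ points. The vector $(x_c-e_c)_c$ of a piece is the difference of the vectors of two consecutive prefixes. The empty prefix and $S$ itself have the zero vector. The cost of $S$ therefore decreases by

$$\sum_{\text{pieces }X}D(X\|S)\le3\cdot2r\cdot2\sqrt{\gamma LF(S)}.$$

Summing over the segments yields $\Phi-\Phi_0\le12k\sqrt{\gamma L\Phi}$. The claim follows because $\Phi_0\le\Phi$. □

Cutting $P_j$ at the cut points of an optimal partition gives

$$\sqrt{F_j}\le\sqrt{\mathrm{OPT}_k}+12k\sqrt{g_jL}. \tag{5}$$

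### *3.2. Moving cut points to the borders*

Nearly the same bound can be attained with only $k$ intervals. For $\gamma=0$ the next theorem is the segment border theorem for Average Class Entropy.

**Theorem 2.** *Let $P$ be a partition of the sample into $\gamma$-segments. There is a partition $Q'$ into at most $k$ intervals that uses only cut points of $P$ and satisfies*

$$\sqrt{F(Q')}\le\sqrt{\mathrm{OPT}_k}+13k\sqrt{\gamma L}.$$

**Proof:** Let $Q_1,Q_2,\ldots$ be the intervals of an optimal partition $Q$. Assume first that $\gamma\ge2n^{-3}$. Mix $p_{Q_i}$ with the uniform distribution on the classes of the sample, giving the latter the weight $n^{-4}$. Call the result $q_i$. Each example has loss at most $5L$ under each $q_i$. The total loss of the distributions $q_i$ on their own intervals is at most $\mathrm{OPT}_k+2n^{-3}\le\mathrm{OPT}_k+\gamma$.

Give every segment $S$ of $P$ an index and a distribution as follows.

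1. If $S\subseteq Q_i$, use $i$ and $q_i$.
2. If $S$ meets exactly $Q_i$ and $Q_{i+1}$, use whichever of $q_i$ and $q_{i+1}$ has the smaller loss on $S$, together with its index.
3. Otherwise some $Q_i$ lies strictly inside $S$. Use the index $i$, which no other segment receives, and the distribution $p_S$.

The indices are nondecreasing from left to right. Joining the segments with equal indices gives a partition $Q'$ into at most $k$ intervals. Its cost is at most the total loss of the chosen distributions.

Let $\ell_i(p)$ be the expected loss of $q_i$ on one example drawn from $p$. The square root of $\ell_i(p)$ is a weighted Euclidean norm of $\sqrt p$, so

$$\sqrt{\ell_i(p)}\le\sqrt{\ell_i(p')}+\sqrt{5L}\,h(p,p').$$

In case 2, put $X=S\cap Q_i$ and $Y=S\cap Q_{i+1}$. The chosen loss is at most the weighted average $|X|\ell_i(p_S)+|Y|\ell_{i+1}(p_S)$ of the two alternatives. Since $|X|h^2(X,S)\le\gamma$,

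$$\sqrt{|X|\ell_i(p_S)}\le\sqrt{|X|\ell_i(p_X)}+\sqrt{5\gamma L},$$

and likewise for $Y$. There are at most $2k$ such pieces.

To the segments of case 3 we apply Theorem 1, noting that the cost of a piece is at most its loss under the corresponding $q_i$. Minkowski's inequality combines all these estimates into

$$\sqrt{F(Q')}\le\sqrt{\mathrm{OPT}_k+\gamma}+\sqrt{10k\gamma L+144k^2\gamma L}\le\sqrt{\mathrm{OPT}_k}+13k\sqrt{\gamma L}.$$

Finally, let $\gamma<2n^{-3}$. If a prefix $X$ of $S$ has $p_X\ne p_S$, then $\|p_X-p_S\|_1\ge2/(|X||S|)$. Pinsker's inequality then gives $D(X\|S)\ge2n^{-3}$. Hence all segments are $0$-segments, and the same argument applies with $q_i=p_{Q_i}$ and no error terms. □

Section 5.3 shows that the term $k\sqrt{\gamma L}$ has the right order in both theorems.

## 4. Greedy search approximates the optimum

In this section $Q$ is a fixed partition of cost $\mathrm{OPT}_k$. We call its cut points, at most $k-1$ in number, the *reference cuts*. By (5), it suffices to show that greedy search soon meets a small gain.

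### *4.1. Equal arity*

The first argument is a quantitative form of the concavity proof of Fayyad and Irani (1992).

**Theorem 3.** *On every sample,*

$$F_k\le2\,\mathrm{OPT}_k+1152\,k^2(L+1)^{7/3}n^{2/3}\,\mathrm{OPT}_k^{1/3}.$$

*Consequently $\rho(n,k,k)=O(k^2n^{2/3}\ln^{7/3}n)$.*

**Proof:** Put $\ell=L+1$ and $\delta=\min\{n,2\,\mathrm{OPT}_k\}$. Choose a most frequent class in each interval of $Q$. Every example of another class contributes at least $\ln2$ to the cost, so there are at most $\delta$ such examples. Let

$$s=(4\delta\ell n^2)^{1/3}\ge\delta,\qquad\gamma=2s\ell .$$

Distances are measured in examples. By (1), a cut of gain greater than $\gamma$ leaves more than $2s$ examples on either side. Any two such greedy cuts are therefore more than $2s$ apart.

We claim that each such cut is within distance $s$ of a reference cut. Otherwise, let it split the interval $S$ inside the interval $Q_i$ of $Q$. It divides $S\cap Q_i$ into parts $A$ and $B$ with $|A|,|B|>s$. Relabel all of $S\cap Q_i$ with the chosen class $c$ of $Q_i$, and let $d$ be the number of examples of other classes that remain in $S$. By (1), the original cost satisfies $\gamma<F(S)\le(d+\delta)\ell$. Thus $d>s$.

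Let $\psi(t)$ be the relabeled cost of the two sides when $S$ is cut after $t$ examples of $S\cap Q_i$. A side with $x$ examples of class $c$ and $d'$ others contributes $-d'/(x(x+d'))$ to $\psi''$. Hence $\psi''\le-d/n^2$. It follows that $\psi(|A|)$ exceeds the smaller of the two end values of $\psi$ by at least

$$\frac{d|A||B|}{2n^2}>\frac{s^3}{2n^2}=2\delta\ell .$$

Relabeling changed the cost of any split by at most $\delta\ell$. Each end of $S\cap Q_i$ is a cut point inside $S$ or corresponds to not splitting $S$. One of them is strictly better than the greedy cut, which is a contradiction.

Thus at most $k-1$ greedy cuts gain more than $\gamma$, and $g_j\le\gamma$ for some $j\le k$. By (5), $F_k\le F_j\le2\,\mathrm{OPT}_k+288k^2\gamma L$. This gives the first claim. The second follows because a positive optimum exceeds 1. □

### *4.2. Most greedy cuts gain little*

Greedy search can miss the same reference cut many times, with a large gain each time. The next theorem shows that, apart from logarithmically many cuts per reference cut, all gains can be charged to the optimum.

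**Theorem 4.** *Let $\lambda\ge2$. In any run of greedy search, all but at most $6k(1+\log_\lambda n)$ of the steps have a combined gain of at most $23\lambda^2\,\mathrm{OPT}_k$.*

**Proof:** Let $P_j\vee Q$ be the common refinement of $P_j$ and $Q$, and put

$$\nu_j=F(P_j\vee Q)-F(P_{j+1}\vee Q).$$

Then $\nu_j\ge0$ and $\sum_j\nu_j\le\mathrm{OPT}_k$. We classify the steps by the reference cuts strictly inside the interval being split.

- If there are none, the step is *inner*, and $g_j=\nu_j$.
- If the new cut lies between the first and the last of them, inclusive, the step is *separating*.
- Otherwise the step is a *left trim* or a *right trim*, according to the side on which the new cut lies.

Consider a left trim $j$. Write its interval as $A\cup B\cup R$, where $A$ is cut off and $B$ ends at the first reference cut. Then $\nu_j=\Delta(A,B)$. The three parts can be separated in either order, so

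$$\Delta(A,B\cup R)+\Delta(B,R)=\Delta(A\cup B,R)+\Delta(A,B).$$

The greedy choice gives $\Delta(A,B\cup R)\ge\Delta(A\cup B,R)$. Therefore

$$D(B\|B\cup R)\le\Delta(B,R)\le\nu_j. \tag{6}$$

The mirror image holds for right trims.

*The exceptional steps.* The sets of reference cuts inside the greedy intervals are pairwise nested or disjoint. Fewer than $2k$ distinct nonempty sets therefore occur. A trim passes its set on to one part, whereas a separating step leaves only smaller sets. Hence there are fewer than $2k$ separating steps. Likewise the trims form fewer than $2k$ *chains*, one for each set.

The *level* of an interval $B$ is $\lfloor\log_\lambda|B|\rfloor$. Call a left trim *large* if it lowers the level of the interval of $P_j\vee Q$ that ends at the first reference cut. Define large right trims symmetrically. The interval on a given side of a given reference cut can only shrink. Thus there are at most $2k\log_\lambda n$ large trims.

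The large trims divide the remaining trims of the chains into at most $2k+2k\log_\lambda n$ consecutive runs, which we call *phases*. We declare exceptional the separating steps, the large trims, and the first left trim and first right trim of each phase. There are at most $6k(1+\log_\lambda n)$ exceptional steps.

*The other trims.* Let $j$ be a left trim that is not exceptional, and let $i$ be the preceding left trim of its phase. Let $A'$ be the union of the pieces cut off by the right trims of this phase between $i$ and $j$. Let $\nu'$ be the sum of their values $\nu$. The intervals just after $i$, just before $j$, and just after $j$ are

$$U=A\cup B\cup M\cup B'\cup A',\qquad V=U\setminus A',\qquad W=V\setminus A .$$

Here $M$, which may be empty, lies between the first and the last reference cut. The levels do not change within a phase, so

$$|A\cup B|\le\lambda|B|,\qquad|B'\cup A'|\le\lambda|B'|,\qquad|U|\le\lambda|W| .$$

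By (2),

$$g_j=\Delta(A,W)\le D(A\|U)+D(W\|U).$$

For the first term, Eq. (2) and Inequality (6) for step $i$ give

$$D(A\|U)\le\Delta(A,B)+D(A\cup B\|U)\le\nu_j+\nu_i .$$

For the second term, (4), (3), and (6) for step $j$ give

$$\begin{aligned}
|V|\,h^2(W,V)&\le|A|\,h^2(A,W)\le2|A|\,h^2(A,B)+2|A|\,h^2(B,W)\\
&\le2\lambda\,\Delta(A,B)+2\lambda\,D(B\|W)\le4\lambda\nu_j .
\end{aligned}$$

Suppose that $A'$ is nonempty. The right trims refine the division of $B'\cup A'$ into $B'$ and $A'$, so $\Delta(B',A')\le\nu'$. Inequality (6) for the last of them gives $D(B'\|V)\le\nu'$. The same calculation now yields $|U|\,h^2(V,U)\le4\lambda\nu'$. This also holds when $A'$ is empty.

Since $p_W\le\lambda p_U$, Inequality (3) and the triangle inequality give

$$D(W\|U)\le(2+\ln\lambda)\,|W|\,h^2(W,U)\le8\lambda(2+\ln\lambda)(\nu_j+\nu').$$

Altogether,

$$g_j\le\nu_i+\nu_j+8\lambda(2+\ln\lambda)(\nu_j+\nu').$$

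Sum this inequality and its mirror image over the trims that are not exceptional. The value $\nu$ of any trim occurs at most once in each of the roles $\nu_i$, $\nu_j$, and $\nu'$. Adding the inner steps, we obtain a total gain of at most

$$\bigl(2+16\lambda(2+\ln\lambda)\bigr)\sum_j\nu_j\le23\lambda^2\,\mathrm{OPT}_k .\qquad□$$

### *4.3. Additional intervals*

**Theorem 5.** *For all $2\le k\le K$ and any number of classes,*

$$\rho(n,k,K)\le1+2\cdot10^5\,\frac{k^2\ln n}{K}\,n^{96k/K}.$$

**Proof:** If $\mathrm{OPT}_k=0$, then $F_K=0$ by Theorem 3. Otherwise $\mathrm{OPT}_k>1$, and the ratio is at most $F_1\le n\ln n$. This proves the claim for $K\le48k$.

Let $K>48k$, and put $\lambda=\max\{2,n^{48k/K}\}$ and $y=k^2L/K$. Theorem 4 leaves at most $K/4$ exceptional steps. At least $K/5$ of the first $\lfloor K/2\rfloor$ steps are not exceptional. Hence some $j_0\le K/2$ satisfies

$$g_{j_0}\le115\lambda^2\,\mathrm{OPT}_k/K . \tag{7}$$

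Define the nonincreasing sequence $u_j=\sqrt{F_j/\mathrm{OPT}_k}-1$. We may assume that $u_K>0$. We must bound $F_K/\mathrm{OPT}_k-1=u_K(2+u_K)$. Inequality (5) says that

$$g_j\ge\frac{u_j^2\,\mathrm{OPT}_k}{144k^2L}. \tag{8}$$

If $u_{j_0}>1$, then (7) and (8) give $u_K(2+u_K)\le3u_{j_0}^2\le49680\lambda^2y$.

If $u_{j_0}\le1$, then $g_j\le4(u_j-u_{j+1})\mathrm{OPT}_k$ for $j_0\le j<K$. Together with (8), this gives the usual recurrence of greedy approximation:

$$\frac1{u_{j+1}}-\frac1{u_j}\ge\frac{u_j-u_{j+1}}{u_j^2}\ge\frac1{576k^2L}.$$

There are at least $K/2$ such steps, so $u_K\le1152y$ and $u_K(2+u_K)\le3456y$.

In both cases the claim follows from $\lambda^2\le4n^{96k/K}$. □

The greedy cut points can also serve as the candidates of an optimal search. Running dynamic programming on a coarse partition is a known device (Terzi and Tsaparas, 2006).

**Theorem 6.** *Let $K>48k\log_2n$. The cut points of $P_K$ include those of a partition into at most $k$ intervals whose cost is at most*

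$$\bigl(1+280k\sqrt{L/K}\bigr)^2\,\mathrm{OPT}_k .$$

**Proof:** Inequality (7) holds with $\lambda=2$, also when $\mathrm{OPT}_k=0$. Apply Theorem 2 to $P_{j_0}$. □

### *4.4. Discussion*

By Theorem 6, for $0<\varepsilon\le1$ the first $O(k^2\ln n/\varepsilon^2)$ greedy cut points contain a $(1+\varepsilon)$-approximate multisplit of the prescribed arity $k$.

The results also cover stopping at a fixed threshold $\gamma>0$. If only cuts of gain greater than $\gamma$ are made, the output consists of $\gamma$-segments, and Theorems 1 and 2 apply to it. By Theorem 4 it has at most $6k(1+\log_2n)+92\,\mathrm{OPT}_k/\gamma$ cut points, for every $k$.

All ratios concern the Average Class Entropy. Information Gain selects the same cuts, but we claim no ratio for its value.

## 5. Lower bounds

We call the examples of classes 0 and 1 *zeros* and *ones*. The cost of $z$ zeros and $o$ ones is denoted by $f(z,o)$. The constructions use repeated attribute values, so a bin may hold many examples.

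### *5.1. Equal arity*

**Theorem 7.** *Already with three classes, $\rho(n,5,5)=\Omega(n^{2/3}/\ln n)$.*

**Proof:** Let $w\ge8$ and $N=\lceil w^{3/2}\rceil$. Write $c^t$ for a bin of $t$ examples of class $c$, and take the eight bins

$$0^N,\ 1^w,\ 0^w,\ 1^1,\ 2^1,\ 0^w,\ 2^w,\ 0^N .$$

The central cut leaves the cost $c_0=2f(N+w,w+1)$. We show that every other cut leaves more. By symmetry it suffices to consider the first three.

By the chain rule for entropy, the first cut leaves $f(N+2w,w+1)+f(N+3w+1,w+1)>c_0$.

The second and third cuts are obtained from the central one by moving $t=w$ or $t=0$ zeros, and then a single one, to the right side. For $z\ge N$ we have $|\partial_z^2f(z,w+1)|\le(w+1)/N^2$. Moving the zeros therefore saves at most $w^2(w+1)/N^2\le2$. Removing the one from the left side saves at most $\ln((N+2w)/w)$. Adding it to the right side, where its class is absent, costs at least $\ln(N+2w)$. The net increase is at least $\ln w-2>0$.

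Greedy search thus begins in the center. With three further cuts it misses one of the four ends of the bins $1^w$ and $2^w$. Hence $F_5\ge2w\ln2$. Cutting at these four ends costs at most $2(L+1)$ by (1). The sample has $\Theta(w^{3/2})$ examples. □

### *5.2. Proof setting*

The general lower bound uses two classes. One part of the sample hides a large possible improvement, while other parts attract the cuts.

A *gadget* is a sequence of bins in which at least a third of the examples of every prefix and every suffix are zeros. We take a *hidden gadget* $G_0$, followed by one or more gadgets called *decoys*. Let $T\ge100$ be their total size. Between consecutive gadgets we insert a *separator*, which is a bin of $N=T^5$ ones. Gadgets and separators are the *components* of the sample.

**Lemma 1.** *Let $G_0$ be a $\gamma$-segment, and let each decoy contain more than $4\gamma$ zeros. Suppose that greedy splitting of the separate decoys needs at least $K$ cuts in total before all their pieces are $\gamma$-segments. Then $F_K\ge F(G_0)$.*

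**Proof:** Let $S$ be an interval made of at least two whole components. We first show that no cut inside a gadget $G$ has the largest gain in $S$.

Suppose that $G$ is the first component of $S$ and that the cut leaves a suffix $Y$ of $G$ on the right. Moving $Y$ to the left increases the left cost by at most $|Y|(\ln T+1)$, by (1). On the right, $\partial_zf\ge\ln(N/T)$, so the cost decreases by at least $\frac43|Y|\ln T$. This is a strict improvement. The case of the last component is symmetric.

Otherwise $S$ has $a\ge1$ separators to the left of $G$ and $a'\ge1$ to its right. For $z,o\le T$ we have

$$0\le f(z,aN+o)-z\ln(aN/z)-z\le2T^2/N .$$

Let $S$ contain $Z$ zeros. A cut in $G$, or at one of its ends, with $z$ zeros to its left therefore leaves the cost

$$\psi(z)=z\ln\frac{aN}{z}+(Z-z)\ln\frac{a'N}{Z-z}+Z,$$

up to an error in $[0,4/T^3]$. Here $\psi''\le-1/T$. A cut inside $G$ has a zero of $G$ on either side. Its value of $\psi$ thus exceeds that of the better end of $G$ by at least $1/(2T)>4/T^3$.

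Consequently every gadget becomes an interval of its own before it is cut.

Next suppose that $S$ does not contain $G_0$, and let every decoy contain at least $z_0>4\gamma$ zeros. Cutting off the first component $X$ of $S$ gains at least $D(X\|S)$. If $X$ is a decoy, then (3) gives

$$D(X\|S)\ge|X|\bigl(\sqrt{1/3}-\sqrt{T/N}\bigr)^2\ge z_0/4 .$$

If $X$ is a separator and $S$ contains $r\ge1$ decoys, then $|S|\le(r+2)N$ and $D(X\|S)\ge Nrz_0/|S|\ge z_0/3$. In neither case is $S$ a $\gamma$-segment.

When $G_0$ is first cut, all current intervals are $\gamma$-segments. Every decoy has then been isolated and split into $\gamma$-segments, which takes at least $K$ cuts. Hence $G_0$ lies within one interval of $P_K$. □

### *5.3. The hidden gadget*

Let $a\ge0$, $r,u\ge1$, and $\mu\ge2$ be integers. The left half of $G_0$ begins with a single bin of $a^2u$ ones and $a^2u(\mu-1)$ zeros, which is omitted if $a=0$. For $i=1,\ldots,r$ there follow a bin of $(a+i)u(\mu-1)$ zeros and a bin of $(a+i)u$ ones. The right half is the mirror image. Put $\varphi=f(\mu-1,1)\ge\max\{1,\ln\mu\}$.

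**Lemma 2.** *The sequence $G_0$ is a gadget and a $4u$-segment. Its cost is $u\varphi(2a^2+2ar+r^2+r)$. Its partition into bins has cost $2a^2u\varphi$.*

**Proof:** The proportion of ones is $1/\mu$ in $G_0$ and in its mixed bins. This gives both costs. A prefix within the left half has at most this proportion of ones. A longer prefix contains at least half of all zeros. Hence $G_0$ is a gadget.

By symmetry we need only consider cuts in the left half. Their gain is zero, except after a bin of zeros. After the $i$-th such bin, the number of ones on either side $X$ differs from $|X|/\mu$ by $(a+i)u(\mu-1)/\mu$. Both sides satisfy

$$|X|\ge(\mu-1)u\Bigl(a^2+\sum_{j\le i}(a+j)\Bigr)\ge\frac{(\mu-1)u(a+i)^2}{2}.$$

For two classes, with proportions $p$ and $q$ of ones, KL is at most $(p-q)^2/(q(1-q))$. Thus

$$D(X\|G_0)\le\frac{(a+i)^2u^2(\mu-1)}{|X|}\le2u$$

on both sides, and the gain is at most $4u$. □

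Take $G_0$ alone as the sample, with $k=4r+2$, $\gamma=4u$, and $\mu\ge2u(a+r)^2$. Then $|G_0|\le\mu^2$, and

$$\sqrt{F(G_0)}-\sqrt{\mathrm{OPT}_k}\ge r\sqrt{u\varphi/2}=\Omega\bigl(k\sqrt{\gamma\ln|G_0|}\bigr).$$

The error terms of Theorems 1 and 2 are therefore tight up to a constant factor.

### *5.4. A nested decoy*

The following decoy has a cheap partition into three intervals, but greedy search approaches it only gradually.

Let $b$ and $d$ be positive integers, and put $J=bd$ and $w=2^{b-3}$. Assume that $w\ge100J^2$. Let $Y_i$ denote a bin of $2^iw$ examples of which exactly one is a one. Define

$$S(i,j)=Y_i,\ldots,Y_1,\ 1^w,\ Y_1,\ldots,Y_j .$$

**Lemma 3.** *The sequence $S(J,J)$ is a gadget with a partition into three intervals of cost at most $4J^2$. Greedy splitting needs at least $d$ cuts to divide it into $(w/5)$-segments.*

**Proof:** Every prefix and suffix contains a bin $Y_J$, whose zeros outnumber all the ones. By (1), each of the two flanks costs at most $J(\ln(2^{J+1}w)+1)\le2J^2$. This proves the first claim.

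Let $\min\{i,j\}\ge b$. The longer flank of $S(i,j)$ holds at least a third of the examples. Its proportional share of the ones is at least $w/3$, but it contains at most $J\le w/100$ of them. By (3), cutting it off gains at least $(\sqrt{w/3}-\sqrt{w/100})^2>w/5$.

By symmetry, let a cut of largest gain separate a left part $X$ from $S'=S(i',j)$. We claim that $i'\ge\min\{i,j\}-b$. Suppose not. Let $\alpha$ and $\beta$ be the proportions of ones in $X$ and $S'$. Then $2^{-j-2}\le\beta\le2^{1-j}$, and a zero has loss at most $2\beta$ under $p_{S'}$.

If $\alpha>\beta/2$, then $\beta|X|<2J$. By (2), the gain is at most

$$D(X\|S')\le J\ln(1/\beta)+2\beta|X|\le J(J+2)+4J<w/5,$$

which is a contradiction.

If $\alpha\le\beta/2$, move the bin $Y_{i'+1}$ from $X$ to $S'$ while keeping both distributions fixed. The total loss changes by at most

$$\ln(\alpha/\beta)+2\beta\cdot2^{i'+1}w\le-\ln2+2^{2-b}w=-\ln2+\tfrac12<0 .$$

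The new cut is strictly better, which is again a contradiction.

Thus each cut lowers $\min\{i,j\}$ by at most $b$. It starts at $bd$, and the interval is not a $(w/5)$-segment while the minimum is at least $b$. □

### *5.5. The general lower bound*

**Theorem 8.** *Let $10\le k\le K$ and $n\ge K^{62}$. Already with two classes,*

$$\rho(n,k,K)\ge1+10^{-6}\,\frac{k^2}{K}\max\bigl\{\ln n,\ n^{k/(2000K)}\bigr\}.$$

**Proof:** Put $r=\lfloor k/8\rfloor\ge k/15$, and note that $L>142$.

*The logarithmic term.* Take $u=1$ and $\mu=\lfloor n^{1/10}\rfloor$, so that $\varphi\ge L/11$. Use one decoy, made of $2K+1$ bins of 12 examples each, with the alternating classes $0,1,\ldots,0$. Its cost is at most $24K$. In any interval of two or more of its bins, cutting off the first bin gains at least $12\ln(3/2)>4$.

Lemma 1 therefore applies with $\gamma=4$. The bins of $G_0$, the separator, and the decoy make at most $4r+4\le k$ intervals. By Lemma 2,

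$$\frac{F_K}{\mathrm{OPT}_k}\ge\frac{\varphi(2a^2+2ar+r^2)}{2a^2\varphi+24K}.$$

If $r^2\varphi\ge48K$, choose $a=0$. The ratio is then at least $1+r^2\varphi/(48K)$.

Otherwise choose $a=\lceil24K/(r\varphi)\rceil$. Then $r/2<a\le48K/(r\varphi)$ and $24K\le ar\varphi$. The ratio is at least

$$\frac{2a+2r}{2a+r}\ge1+\frac r{4a}\ge1+\frac{r^2\varphi}{192K}.$$

In both cases it is at least $1+10^{-6}k^2L/K$. Since $a\le48K$, we have $T\le2\mu(49K)^2+12(2K+1)\le\mu K^6$. The sample has at most $2T^5\le K^{31}\sqrt n\le n$ examples.

*The power term.* Put $x=n^{k/(2000K)}$. By the first part we may assume that $x>L$. Choose

$$d=\lceil K/r\rceil\le16K/k,\qquad b=\Bigl\lfloor\frac{\log_2n}{20d}\Bigr\rfloor,\qquad J=bd\le L/10 .$$

Then $2^b\ge n^{k/(320K)}/2\ge x^5/2$. Hence $w=2^{b-3}\ge xL^4/16\ge100J^2$.

Use $r$ copies of the decoy of Lemma 3. For the hidden gadget take $a=0$, $\mu=2$, and $u=w/32$. Since $rd\ge K$, Lemma 1 applies with $\gamma=4u=w/8$.

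The $4r$ bins of $G_0$, the $r$ separators, and three intervals for each decoy make $8r\le k$ intervals. Therefore

$$\frac{F_K}{\mathrm{OPT}_k}\ge\frac{ur^2}{4rJ^2}=\frac{rw}{128J^2}\ge2kx\ge1+\frac{k^2}{K}\,x .$$

Here $T\le r2^{J+2}w+4ur^2\le r^24^J\le K^2n^{1/10}$. The sample has at most $KT^5\le K^{11}\sqrt n\le n$ examples. □

### *5.6. Gini index*

For two classes, the Gini cost of a set $X$ with a proportion $p$ of ones is $2|X|p(1-p)$. Separating sets $X$ and $Y$ with proportions $p$ and $q$ gains $2|X||Y|(p-q)^2/|X\cup Y|$. Nothing like Theorem 5 holds for this cost.

**Theorem 9.** *Let $v\ge K\ge4$ be integers. There is a two-class sample of at most $65v^2$ examples on which the greedy Gini partition into $K$ intervals has at least $v/K$ times the Gini cost of the best partition into four intervals.*

**Proof:** Put $N=32v^2$. Take $2K-1$ bins of one example each, with the classes $1,0,\ldots,1$, followed by the bins $0^N,1^v,0^N$. The alternating part and these three bins form four intervals of total cost less than $K$.

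As long as neither end of $1^v$ has been cut, a cut at one of them leaves proportions of at most $2v/N$ on both sides. Its gain is at most $\frac12\cdot65v^2(2v/N)^2<1/5$.

As long as one of the first $2K-1$ cut points is unused, a gain greater than $1/5$ is available. If an interval within the alternating part has two or more examples, cutting off its first example gains at least $1/4$. Otherwise the last interval contains a suffix of the alternating part. Cutting off that suffix gains at least $(1/2-1/256)^2>1/5$.

The first $K-1$ greedy cuts therefore leave $0^N,1^v,0^N$ within one interval. Its cost is at least $4Nv/(2N+v)\ge v$. □

## 6. Conclusions and further work

Greedy entropy splitting can be worse than optimal multisplitting by a polynomial factor when both use the same arity. With $K\ge k\ln n$ intervals, its relative excess over the best $k$ intervals is $O(k^2\ln n/K)$ on every sample. This order is attained for $k\ge10$ and $n\ge K^{62}$. Entropy and the Gini Index differ sharply here. For a fixed $k\ge4$, logarithmically many intervals give a constant ratio with the former, while the latter can need $\Omega(\sqrt n)$.

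Segments need not be exactly homogeneous. Merging intervals in which no cut gains more than $\gamma$ increases the square root of the optimal cost by $O(k\sqrt{\gamma\ln n})$, and this order cannot be improved.

Some gaps remain. Our constants are large, so the bounds describe growth rates and give no useful numerical estimates for samples of benchmark size. For $K<k\ln n$, Theorems 5 and 8 differ in the constant in the exponent and by a factor of up to $\ln n$. It would also be useful to know which other concave evaluation functions admit a guarantee like Theorem 5, and whether some of them admit one that is independent of $n$.
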